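# A sharp memory threshold for collapse in interacting Gaussian mixture models with well-separated topics on the line

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) proposed interacting Gaussian mixture models (GMMs), each with a finite retrieval memory, as a tractable stand-in for interacting language models. These systems receive no outside data, and in simulations with unrestricted communication all agents end up on one topic. We show that the rule for forgetting can prevent this collapse. We take one-dimensional topics with a common variance and let each incoming message replace the *nearest* of the $r$ stored points. Suppose a topic lies $\theta$ standard deviations from its closest competitor. As $\theta\to\infty$, the probability of collapse onto that topic changes from positive to zero at $\log r=(7-4\sqrt3+o(1))\theta^2/2$, for any number of agents and any rule for choosing senders. For two sufficiently separated topics and $\log r\ge2\theta^2$, every agent switches topics at a positive rate forever. The threshold comes from a quarter-power law: to logarithmic accuracy, a memory fed by a Gaussian density $f$ has the tails of $f^{1/4}$.

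## 1 Introduction

Large language models (LLMs) that exchange answers and store them for retrieval-augmented generation (RAG) form a closed loop. McGuinness et al. (2024) observed that such agents gather into *silos* of shared opinion. Some silos are stable, while others are unstable, with agents moving back and forth between them. Wang et al. (2025) reproduced these patterns with GMM agents and proved lower bounds on the probability of polarization. In their longer simulations with unrestricted communication, both GMMs and LLMs end in a single silo. This raises a basic question: can a closed system with bounded memory sustain unstable silos forever, or must it collapse?

The same question is central to the study of models trained on their own output (Shumailov et al., 2024). The established remedies add something to the loop. They supply real data (Bertrand et al., 2024; Turgeman and Tirer, 2026), keep an ever-growing archive (Gerstgrasser et al., 2024), or apply an external corrector (Gillman et al., 2024). For networks of estimators, Wu et al. (2026) characterize collapse, measured by risk, through access to stable data sources. Marchi et al. (2024) analyze closed loops in which temperature distorts the sampling. Wang, Horiguchi, Pang and Priebe (2025) and Tanaka (2026) study how closed populations drift toward agreement.

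We add no data and leave sampling and fitting untouched. We change only which stored point is forgotten. The algorithm and proofs of Wang et al. evict the point farthest from the new message, but the Markov chain in their Section 2.3 is printed with an argmin. This appears to be a slip, yet it defines a natural rule: overwrite the memory most similar to the message. We take that rule literally, and prove three results for one-dimensional topics with a common variance.

- Collapse onto a well-separated topic has a sharp threshold in the memory size (Theorem 1).
- For two well-separated topics and a large enough memory, agents change silos at a positive rate forever (Theorem 2).
- A large memory fed by one topic reaches twice as far from the mean as an independent sample of the same size (Theorem 3).

Replacing the most similar item is an old idea. It appears as *crowding* in genetic algorithms (De Jong, 1975). With independent inputs it is the greedy $k$-server process, studied on the circle by Anagnostopoulos et al. (2010) and Schwartz (2018). To our knowledge, neither the tail law nor the threshold has been obtained before. Our passage from growth rates to long-run behavior follows the invasion-rate method of mathematical ecology (Benaïm and Schreiber, 2019), and our exponential drift estimates follow Hajek (1982). The main new work is computing the growth rate.

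**Outline of paper.** Section 2 defines the chain and Section 3 states the theorems. Sections 4 and 5 discuss their scope and the remaining questions. The proofs are in Appendices A–D.

## 2 Gaussian mixture models of interacting agents

### 2.1 The agents and their RAGs

Fix $n\ge2$ distinct means $\mu_1,\dots,\mu_n\in\mathbb R$ and $\sigma>0$. *Topic* $\alpha$ is the density $f_\alpha$ of $\mathcal N(\mu_\alpha,\sigma^2)$. Each of $m\ge1$ agents carries

i. a probability vector $w$ with positive entries, defining the mixture $F_w=\sum_\alpha w_\alpha f_\alpha$;

ii. a RAG of $r$ real numbers, listed in decreasing order as $x=(x_1\ge\dots\ge x_r)$.

We write $|x|=\max_j|x_j|$ and $T(z)=\#\{j:x_j\ge z\}$. The initial state is arbitrary.

### 2.2 The Markov chain with nearest-point eviction

One step has four parts.

1. A receiver is chosen uniformly at random.
2. A sender is chosen by a *sender rule*, which may be any distribution depending on the receiver and the current state. Examples are uniform choice, $k$-nearest-neighbor choice, and mirroring, in which the receiver is its own sender.
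3. A message is drawn from the sender's mixture. It replaces the nearest point of the receiver's RAG, giving $x'$.
4. The receiver takes one EM step:
$$w'_\alpha=\frac1r\sum_{j=1}^r\frac{w_\alpha f_\alpha(x'_j)}{F_w(x'_j)}.\tag{1}$$

With means $\pm1$ and uniform senders, this is the chain as printed by Wang et al.

## 3 Silos and collapse

As in Wang et al., an agent's *silo* is the index of its largest weight, with ties going to the smaller index.

**Definition 1.** The system *freezes* if every agent's weight vector converges to a vertex of the simplex. It *collapses onto topic $\alpha$* if $w_\alpha\to1$ for every agent. We call the latter event $\mathcal C_\alpha$.

### 3.1 The memory threshold

Put
$$\theta_\alpha=\min_{\beta\ne\alpha}\frac{|\mu_\beta-\mu_\alpha|}{\sigma},\qquad c_*=\frac{7-4\sqrt3}{2}\approx0.0359.$$

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is a constant $\bar\theta(\varepsilon)$ with the following property. For all $m$ and $n$, every sender rule, every initial state, and every topic with $\theta_\alpha\ge\bar\theta(\varepsilon)$:*

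*i. if $\log r\le(1-\varepsilon)c_*\theta_\alpha^2$, then $\mathbb P(\mathcal C_\alpha)>0$;*

*ii. if $\log r\ge(1+\varepsilon)c_*\theta_\alpha^2$, then $\mathbb P(\mathcal C_\alpha)=0$.*

*If every topic meets the hypotheses of part ii and senders are uniform, then almost surely the system does not freeze.*

For means $\pm1$ and $\sigma\to0$, the threshold is $\log r\sim(14-8\sqrt3)/\sigma^2$. The proof is in Appendix D.

### 3.2 Unstable silos that last forever

With two topics and a larger memory, we can describe each agent individually.

**Theorem 2.** *There is an absolute constant $\theta_0$ with the following property. Let $n=2$, $\theta=|\mu_2-\mu_1|/\sigma\ge\theta_0$ and $\log r\ge2\theta^2$. For every sender rule and initial state, almost surely every agent satisfies*
$$\lim_{\delta\downarrow0}\ \limsup_{t\to\infty}\frac1t\#\{s<t:\min(w_1^{(s)},w_2^{(s)})<\delta\}=0$$
*and*
$$\liminf_{t\to\infty}\frac1t\#\{s<t:\text{the agent changes silo at step }s\}>0.$$

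**Remark 1.** The proof, in Appendix C, uses only that each message is a mixture of the two topics conditionally on the past. It therefore also covers the query-and-answer protocol of Wang et al. when that protocol is run with nearest-point eviction. Even an agent that hears only one topic keeps returning to the other.

### 3.3 The shape of a large RAG

Feed one RAG with independent $\mathcal N(0,1)$ messages. By Lemma 3 it has a unique stationary law $\pi_r$. Define
$$\Lambda_\theta(x)=\log\Big(\frac1r\sum_je^{\theta x_j-\theta^2/2}\Big),\qquad\lambda_r(\theta)=\int\Lambda_\theta\,d\pi_r.$$
By (1), $\lambda_r(\theta)$ is the growth rate of a nearly lost topic at distance $\theta$ from the dominant one.

**Theorem 3.** *Let $M=\sqrt{8\log r}$ and fix $\gamma\in(0,1)$. Under $\pi_r$, as $r\to\infty$,*
$$\frac{\log T(\gamma M)}{\log r}\to1-\gamma^2\qquad\text{and}\qquad\frac{x_1}{M}\to1$$
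*in probability. Moreover, uniformly in $\theta>0$,*
$$\lambda_r(\theta)\ge(1-o(1))\theta M-\log r-\theta^2/2,$$
*and uniformly in $\theta\ge M/2$,*
$$\lambda_r(\theta)\le(1+o(1))\theta M-\log r-\theta^2/2.$$

Thus the fraction of the RAG beyond $z=\gamma M$ is $e^{-z^2/8}r^{o(1)}$, although messages exceed $z$ with probability about $e^{-z^2/2}$. Informally, a gap of length $g$ between stored points draws its endpoints together with a force proportional to $f^{1/2}g^2$. These forces balance when $1/g\propto f^{1/4}$. The proof is in Appendix B.

## 4 Discussion

The eviction rule is essential. Under first-in-first-out eviction, a RAG fed by one topic is an independent sample. Jensen's inequality then makes the growth rate negative for all $r$ and $\theta>0$. The argument of Appendix D gives collapse with positive probability at every memory size.

Nearest-point eviction keeps rare messages longer, and EM reads this surplus as evidence for other topics. An independent sample needs about $e^{\theta^2/2}$ points to reach a competing mean. The threshold in Theorem 1 is that number raised to the power $7-4\sqrt3\approx0.072$.

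The results have limits. Avoiding collapse does not mean preserving the initial weights. For $n\ge3$ we do not prove that every topic survives. Below the threshold we prove that collapse has positive probability, not that it is certain. We prove nothing about farthest-point eviction or about LLMs themselves, for which Kong et al. (2026) report robust semantic collapse.

## 5 Conclusion

For well-separated topics on the line, nearest-point eviction with a finite memory rules out collapse without any outside data, and we have found the exponential order of the memory required. Overlapping topics and higher dimensions remain open. A formal calculation, which we have not made rigorous, suggests that the exponent $1/4$ becomes $d/(2d+2)$ in $\mathbb R^d$. The rule needs only distances between embeddings, so it can also be tested directly on LLM agents.

## Appendix A. Gaps, drifts and time averages

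We scale so that $\sigma=1$ and write $\varphi$ for the standard normal density. Positive constants $c,C$ may change from line to line. If the next message has law $\nu$, then $\mathcal LV(x)$ denotes the expected one-step change of $V$.

### A.1 Push and pull

Put $x_0=\infty$ and $x_{r+1}=-\infty$. *Gap $j$* is the interval $(a,b)=(x_{j+1},x_j)$, with midpoint $\zeta$ and half-length $h$. A message in its lower half raises $x_{j+1}$ to the message. One in its upper half lowers $x_j$ to the message. The order is preserved. We set $\zeta=\infty$ for gap $0$ and $\zeta=-\infty$ for gap $r$, with $h=\infty$ in both cases.

For a test function $\Psi$ with derivative $\psi\ge0$, gap $j$ contributes $P_j-Q_j$ to the drift of $\sum_i\Psi(x_i)$, where
$$P_j=\int_a^\zeta\psi(z)\,\nu[z,\zeta]\,dz,\qquad Q_j=\int_\zeta^b\psi(z)\,\nu[\zeta,z]\,dz.$$
For $z=\zeta-s$ in a lower half, we pair the two integrands by writing
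$$p=\psi(z)\,\nu[z,\zeta],\qquad q=\psi(\zeta+s)\,\nu[\zeta,\zeta+s].$$
In gap $0$ we take $s=\infty$ and $q=0$.

For $\nu=\mathcal N(0,1)$, the ratio
$$R(\zeta,s)=\frac{\nu[\zeta-s,\zeta]}{\nu[\zeta,\zeta+s]}=\frac{\int_0^se^{\zeta v-v^2/2}dv}{\int_0^se^{-\zeta v-v^2/2}dv}$$
satisfies $R(-\zeta,s)=1/R(\zeta,s)$ and
$$R\ge e^{\zeta s-s^2/2}\ \text{ for all }\zeta,\qquad1\le R\le e^{\zeta s}\ \text{ for }\zeta\ge0.\tag{2}$$
Indeed, without the factor $e^{-v^2/2}$ the ratio equals $e^{\zeta s}$. That factor lies in $[e^{-s^2/2},1]$. It is also decreasing, so for $\zeta\ge0$ its average is smaller under the weight $e^{\zeta v}$ than under $e^{-\zeta v}$. By monotonicity of the likelihood ratio, moving the mean of $\nu$ to the right decreases $R$.

From now on $\Psi(z)=e^{z_+^2/4}-1$, and $P_j,Q_j$ refer to this function.

**Lemma 1.** *Let $\nu=\mathcal N(\mu,1)$ with $\mu\ge0$. For a gap $j\ge1$ with $b>0$, put $\eta_j=\min(1,h/b)$.*

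*(a) $Q_j-P_j\ge\eta_jQ_j/2$.*

*(b) Let $\Delta$ be the change in $\sum_i\Psi(x_i)$. If $0<tb\Psi'(b)\le1/8$, then $\int_a^b(e^{t\Delta}-1)\,d\nu\le-t\eta_jQ_j/4$.*

*(c) If $\mu=0$, then $P_j\le e^{-a_+^2/4}$, and this also holds for $j=0$. If in addition $a\ge0$, then $P_j\le Ch^2(1+a)e^{-a^2/4}$.*

*(d) If $\mu=0$ and the gap meets $[1,2]$ in length $d_j$, then $\eta_jQ_j\ge cd_j^3$.*

*Proof.* (a) This is trivial for gap $r$. Otherwise $p=0$ when $\zeta\le s$, and (2) gives $p\le q(\zeta-s)/(\zeta+s)$ when $\zeta>s$. Hence $q-p\ge\min(1,2s/b)\,q$. Since $q$ is nondecreasing in $s$, integrating over $[h/2,h]$ proves (a).

(b) We have $|\Delta|\le\eta_jb\Psi'(b)$ and $\int_a^b|\Delta|\,d\nu=P_j+Q_j\le2Q_j$. Apply (a) and the bound $e^u\le1+u+u^2$ for $|u|\le1$.

(c) For $z>0$, use $\nu[z,\zeta]\le\varphi(z)/z$ for the first bound and $\nu[z,\zeta]\le h\varphi(z)$ for the second.

(d) Assume $d_j>0$. If $h\le1$, then $\zeta\in[0,3]$ and $b\in[1,4]$, so $Q_j\ge ch^2$ and $\eta_j\ge h/4$. If $h>1$, then $b\le2+2h$ gives $\eta_j\ge1/4$. Also $\zeta\le\min(b-1,b/2+1)$, so
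$$Q_j\ge\tfrac14\Psi'(b-\tfrac12)\,\varphi(\tfrac b2+\tfrac32)\ge c.\qquad\blacksquare$$

The next lemma gives positive drift. It uses test functions that discount low-ranked points.

**Lemma 2.** *Let $\psi\ge0$, and let $N(z)>0$ be nonincreasing with supremum $N_*\le r$. Put*
$$\rho_j(z)=(1-j/N(z))_+,\qquad V(x)=\sum_j\int_0^{x_j}\rho_j^2\psi\,dz.$$
*Let $\mathcal U$ be the union of the lower halves of the gaps $j<N_*$, and write $\rho=\rho_{j+1}$ on gap $j$. Suppose $q\le(1-2\epsilon(s))p$ on $\mathcal U$, where $0<\epsilon(s)\le1/2$. Then*
$$\mathcal LV\ge\mathsf G-\mathsf L,\qquad\mathsf G=\int_{\mathcal U}\epsilon\rho^2p\,dz,\qquad\mathsf L=\int_{\mathcal U}\frac{q}{\epsilon N(z)^2}\,dz.$$
*If also $\psi$ is supported on $[0,A]$ and $\epsilon(s)=\min(s,A)/(4A)$, then*
$$\mathbb E(\Delta V)^2\le CA\|\psi\|_\infty(\mathsf G+\mathsf L).$$

*Proof.* Gaps $j\ge N_*$ contribute nothing, so
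$$\mathcal LV=\int_{\mathcal U}\big[\rho^2p-\rho_j(z+2s)^2q\big]\,dz.$$
Now $\rho_j(z+2s)\le\rho+1/N(z)$. The first claim follows from
$$(\rho+1/N)^2\le\frac{\rho^2}{1-\epsilon}+\frac1{\epsilon N^2},\qquad\frac{1-2\epsilon}{1-\epsilon}\le1-\epsilon.$$

For the second claim, write $(\Delta V)^2$ as twice an integral over ordered pairs of points swept by the move. The inner integral, taken toward the message, is at most $\|\psi\|_\infty\min(s,A)$. Thus
$$\mathbb E(\Delta V)^2\le2\|\psi\|_\infty\int_{\mathcal U}\min(s,A)\big[\rho^2p+(\rho+1/N)^2q\big]\,dz,$$
which gives the bound. ∎

### A.2 Resetting the RAG and averaging

Suppose $|x|\le H$ with $H\ge1$. A *reset* is a run of $r$ messages in which the $j$th lies in $[4^{r-j+1}H,\,4^{r-j+1}H+1]$. Each is closer to a surviving old point than to any earlier message of the run. After a reset, the RAG consists of exactly these messages.

Call a law of pairs $(x,\nu)$, where $\nu$ is a mixture of the topics, *balanced* if updating $x$ by one message from $\nu$ preserves the law of $x$.

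**Lemma 3.** *Let a RAG $x^{(s)}$ receive messages whose conditional laws $\nu_s$, given the past, are mixtures of the topics.*

*(a) Almost surely $\limsup_t t^{-1}\sum_{s<t}|x^{(s)}|^2\le C$, where $C$ depends only on $r$ and the means.*

*(b) For each fixed mixture $\nu$ there is a unique stationary law $\pi^\nu$, and it has a finite second moment. Almost surely on the event $\nu_s\to\nu$, time averages of continuous functions of at most linear growth converge to their means under $\pi^\nu$.*

*(c) Under a balanced law, $\mathbb E\,\mathcal LV=0$ whenever $|\Delta V|\le C(e^{Y^2/3}+e^{X^2/3})$, where $Y$ is the message and $X$ is the evicted point.*

*Proof.* (a) Translate so that the means range from $0$ to $\mu_+$. Suppose $x_1$ is large. The first gap $j\ge1$ with $a\le b/4$ has $b\ge4^{-r}x_1$, $\eta_j\ge3/8$ and $\zeta\le5b/8$. Messages in $[5b/8,5b/8+1]$ show that $Q_j\ge e^{b^2/20}$ for each topic.

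Put $g(z)=\Psi(z)+\Psi(\mu_+-z)$ and $V=\sum_jg(x_j)$. Since $P_0\le\int\Psi\,d\nu\le C$, Lemma 1(a) and its mirror image give
$$\mathcal LV\le C-|x|^2.$$
Every evicted point is an initial point or an earlier message, and $g^{3/2}$ is integrable under each topic. Hence $\sum_{s<t}\mathbb E|\Delta V_s|^{3/2}=O(t)$.

Chow's strong law (Hall and Heyde, 1980, Theorem 2.18) says that martingale differences $D_s$ with $\sum_ss^{-3/2}\mathbb E|D_s|^{3/2}<\infty$ have averages tending to zero almost surely. By summation by parts it applies to $\Delta V_s-\mathcal LV(x^{(s)})$. Since $V\ge0$, (a) follows.

(b) For bounded continuous $g$, the map $(x,\nu)\mapsto\mathcal Lg(x)$ is continuous, because messages almost surely avoid the midpoints. The occupation measures of $(x^{(s)},\nu_s)$ are tight by (a). The strong law for bounded martingale differences, applied to a countable determining family of such $g$, shows that all their limit points are balanced. Constant input therefore gives a stationary law with finite second moment.

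A common reset shows that the $r$-step laws from any two states are not mutually singular. If there were two stationary laws, there would be two mutually singular ones, which is thus impossible. Uniqueness gives weak convergence of the occupation measures, and (a) gives uniform integrability.

(c) Testing against $\sum_jg(x_j)$ for bounded $g$ shows that $X$ and $Y$ have the same law. So $\Delta V$ is integrable. Truncate $V$ and apply dominated convergence. ∎

## Appendix B. Proof of Theorem 3

Throughout this appendix $\nu=\mathcal N(0,1)$. By uniqueness, $\pi_r$ is invariant under reflection.

### B.1 Bounding the tails from above

For $0\le J<r$ and $\kappa\ge1$, put
$$U_J=\sum_{j>J}\Psi(x_j),\qquad Z=\max_J(J+1)^\kappa U_J.$$
Taking $J=\lfloor j/2\rfloor$ gives
$$(j/2)^{\kappa+1}\Psi(x_j)\le Z.\tag{3}$$

**Proposition 1.** *Fix $\kappa\ge1$ and $\varepsilon\in(0,1)$. For large $r$ and all $B\ge r^{\kappa+1+\varepsilon}$,*
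$$\pi_r(Z\ge B)\le Cr^2B^{-1+\varepsilon/5}.$$

*Proof.* Constants may depend on $\kappa$ and $\varepsilon$. Put $\ell=\log B$ and
$$t_J=\frac{\ell^2(J+1)^\kappa}{B},\quad E_J=e^{t_JU_J},\quad S=e^{\ell^2/2}+\sum_{J<r}E_J,\quad\Theta=\min(\log S,3\ell^2).$$
We will show that
$$\mathcal L\Theta\le C\ell^2B^{-2+\varepsilon/5}-c\ell^2B^{-1}r^{-2}\,\mathbf 1\{B\le Z\le2B\}.\tag{4}$$
Since $\Theta$ is bounded, its stationary drift is zero. Applying (4) to $B,2B,4B,\dots$ and summing then proves the proposition.

If $\log S\ge3\ell^2$, then $\mathcal L\Theta\le0$ and $Z>2B$, so (4) holds. Assume otherwise. Then $Z\le3B$ and $(x_1)_+^2\le5\ell$. By (3),
$$t_jx_j\Psi'(x_j)\le C\ell^3/j\le1/8\qquad\text{for }j\ge\ell^4.\tag{5}$$

Define $\xi>0$ by $e^{\xi^2/4}=B^{1-\varepsilon/10}$. Call an upward move *exceptional* if it lands at or above $\xi$. Such moves have probability at most $B^{-2+\varepsilon/5}$, so the first term of (4) covers them. For all other moves we use $\Delta\Theta\le\Delta S/S$.

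Let $g_{J,j}$ be the integral of $e^{t_J\Delta U_J}-1$ over non-exceptional messages in gap $j$. It vanishes for $j<J$. It remains to bound $S^{-1}\sum_{J\le j}E_Jg_{J,j}$.

*Step 1: if $j>J$, then $g_{J,j}\le-ct_Jd_j^3$, with $d_j$ as in Lemma 1.*

This is trivial if $b\le0$. It follows from Lemma 1(b,d) if $t_Jb\Psi'(b)\le1/8$, since omitting upward moves only lowers the integral.

In the remaining case, (5) forces $J<j<\ell^4$. Hence $t_J\le\ell^C/B$ and $B\ell^{-C}\le e^{b^2/4}\le4B$. If $a\ge\xi$, only downward moves are counted and $d_j=0$, so the claim holds.

Suppose $a<\xi$. Then $b-a_+\ge c\sqrt\ell$. Non-exceptional upward moves have $t_J\Delta U_J\le1$, so by Lemma 1(c) they contribute at most $2t_Je^{-a_+^2/4}$. Put $\zeta'=(a_++b)/2$. Messages in $[\zeta',\zeta'+1]$ lower $t_JU_J$ by at least $t_J\Psi(b)/2\ge c/\ell$. Their negative contribution has size at least
$$\frac c\ell\varphi(\zeta'+1)\ge\exp\Big(-\frac{a_+^2}4-\frac{b^2}4+\frac{(b-a_+)^2}8-C\sqrt\ell\Big)\ge B^{-1+c}e^{-a_+^2/4}.$$
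Thus $g_{J,j}\le-t_Je^{-a_+^2/4}$, which implies the claim.

*Step 2: the terms with $j=J$.*

We have $g_{J,J}\le2t_JP_J$, because $t_J\Delta U_J\le1$. This last bound follows from (5) when $J\ge\ell^4$, and from the exclusion of exceptional moves otherwise.

Call $J$ *active* if $(J+1)^\kappa U_J\ge B/4$. Inactive indices have $E_J/S\le e^{-\ell^2/4}$, so their terms with $j=J$ total at most $B^{-2}$.

Let $J$ be active, and put $J'+1=24(J+1)$. Then $U_{J'}\le B/(8(J+1)^\kappa)$, where $U_{J'}=0$ if $J'\ge r$. Considering $U_J-U_{J'}$ gives
$$\Psi(x_{J+1})\ge cB(J+1)^{-\kappa-1}.\tag{6}$$
In particular $x_{J+1}\ge2$, so $\sum_{j>J}d_j=1$. Step 1 and convexity give
$$\sum_{j>J}g_{J,j}\le-ct_Jr^{-2}.\tag{7}$$

If $J<\ell^4$, or if gap $J$ has $h\le\ell^3/J$, then (6) and Lemma 1(c) give
$$P_J\le\ell^Cr^{\kappa-1}/B=o(r^{-2}),$$
uniformly in $B$. So $g_{J,J}$ is negligible against (7).

Otherwise $J\ge\ell^4$ and $\eta_J\ge c\ell^{5/2}/J$. For $J-J/\ell^2\le I<J$ we have $t_I\ge(1-\kappa/\ell^2)t_J$ and $U_I\ge U_J$. As $t_JU_J\le3\ell^2$, this gives $E_I\ge cE_J$. By (5) and Lemma 1(a,b),
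$$\frac12\sum_IE_Ig_{I,J}\le-c\sqrt\ell\,t_JE_JQ_J\le-E_Jg_{J,J}.$$
Each pair $(I,J)$ is used once, and only half of its negative term is spent.

The remaining halves and (7) now give
$$\frac1S\sum_{J\le j}E_Jg_{J,j}\le B^{-2}-\frac{c}{r^2S}\sum_{J\text{ active}}t_JE_J.$$
When $Z\ge B$, the active indices carry at least half of $S$. Since $t_J\ge\ell^2/B$, (4) follows. ∎

### B.2 Bounding the tails from below

**Proposition 2.** *For $\gamma\in(0,1)$ and $\varepsilon>0$, we have $\pi_r\big(T(\gamma M)\ge r^{1-\gamma^2-\varepsilon}\big)\to1$.*

*Proof.* We pass a lower bound on $T$ outward in short steps. Fix a small $\delta>0$ and a large constant $A_0$, and put $D=\delta M$. The constants $c,C,c_0,\dots,c_3$ are absolute, and $r$ is large in terms of $\delta$ and $A_0$.

For $u\in[-D,M]$ put $u_*=\max(u,D)$ and
$$(A,z_1)=\begin{cases}(1,\ c_2)&\text{if }u<D,\\(A_0,\ A_0-9\log A_0)&\text{if }u\ge D.\end{cases}$$

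*Claim.* Let $r^\delta\le N\le r$, and fix $r^8$ consecutive times. The probability that $T(u)\ge N$ at all of them, and that at the next time
$$T(u+z_1/u_*)<c_3A^{-2}e^{-A/4}N,$$
is at most $\exp(-r^{\delta/2})$.

*The test function.* To prove the claim, measure positions by $z=u_*(\text{position}-u)$. Put $\tau=u/u_*$ and $\omega=\varphi(u)/u_*$. Either $A=1$ and $|\tau|\le1$, or $\tau=1$. In both cases the message density on $[0,3A]$ is within absolute constant factors of $\omega e^{-z}$. Apply Lemma 2 with
$$\psi(z)=e^{(\tau/2-1/A)z}\mathbf 1_{[0,A]}(z),\qquad N(z)=Ne^{-z_+/4},\qquad\epsilon(s)=\frac{\min(s,A)}{4A}.$$
On $[0,A]$, the function $\psi$ is within absolute constant factors of $e^{z/2}$.

Assume $T(0)\ge N$, so that $\mathcal U\subset[0,\infty)$. There (2) gives $R\ge e^{\tau s}$, and hence $q\le e^{-2s/A}p$. Also $q=0$ when $z+2s>A$. So the hypothesis of Lemma 2 holds. Since $q/\epsilon\le CA\omega e^{-z/2}$,
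$$\mathsf L\le CA^2\omega/N^2.$$

*Small values of $V$ have positive drift.* Put $z_0=A-\frac12$, $N'=c_0A^{-2}e^{-A/4}N$ and $V_0=c_1N'e^{A/2}$. If $T(z_0)>N'$, the top $\lceil N'\rceil$ points give $V\ge V_0$, provided $c_0$ and $c_1$ are small.

So $V<V_0$ implies that $[z_0,z_0+\frac14]$ is covered by gaps with labels at most $N'$. For these gaps $\rho\ge1/2$ on $[0,A]$. If such a gap overlaps the interval in length $d$, its part $[a,a+d/4]\subset[0,A]$ has $s\ge d/4$. This part contributes at least $c\omega e^{-A/2}d^3/A$ to $\mathsf G$. By convexity,
$$\mathsf G\ge\frac{c\omega e^{-A/2}}{AN'^2}=\frac{cA^3\omega}{c_0^2N^2}\ge\max(8\mathsf L,\ \omega/N^2)$$
for small $c_0$.

Take $t=c/(A\|\psi\|_\infty)$ with $c$ small. Then $|t\Delta V|\le1$. When $T(0)\ge N$ and $V<V_0$, Lemma 2 and $\omega\ge cr^{-4}/M$ yield
$$\mathbb Ee^{-t\Delta V}\le1-t(\mathsf G-\mathsf L)+\tfrac t2(\mathsf G+\mathsf L)\le1-t\mathsf G/4\le1-r^{-7}.$$

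Let $e_i$ be the expectation of $e^{-tV}$ after $i$ steps, restricted to the event that $T(0)\ge N$ held before each of them. Then $e_0\le1$ and
$$e_{i+1}\le(1-r^{-7})e_i+e^{1-tV_0}.$$
Hence $e_{r^8}\le e^{-r}+r^7e^{1-tV_0}$. Now $tV_0$ is at most $r$ and at least a fixed multiple of $N$. By Markov's inequality, the restricting event occurs together with $V<V_0/2$ with probability at most $\exp(-r^{\delta/2})$.

*From $V$ back to counts.* We always have
$$V\le\int_0^{z_1}\psi(z)N(z)\,dz+T(z_1)\int_0^A\psi\le CN(e^{z_1/4}-1)+Ce^{A/2}T(z_1).$$
For $c_2$ small and $A_0$ large, the first term on the right is at most $V_0/4$. Thus $V\ge V_0/2$ forces $T(z_1)\ge cN'$. This proves the claim.

*Iteration.* Return to the original coordinates. Apply Proposition 1 with $\kappa=15$ and with $\delta^2$ in place of $\varepsilon$. Since $\Psi(D)=r^{2\delta^2}-1$, (3) and reflection give
$$\pi_r(T(-D)<r/2)\le r^{-10}.$$
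Run the stationary chain for $r^9$ steps. With probability $1-O(1/r)$, we have $T(-D)\ge r/2$ throughout.

Iterate the claim from $(u,N)=(-D,r/2)$ until $u\ge\gamma M$. At most $CD^2$ iterations have $u<D$, and each costs a constant factor in $N$. Each later iteration raises $u^2$ by at least $2(A_0-9\log A_0)$ and lowers $\log N$ by at most $A_0/4+2\log A_0+C$. For large $A_0$ we therefore maintain
$$\log N\ge\log r-CD^2-(1+\delta)u^2/8\ge(1-\gamma^2-C\delta)\log r.$$
For small $\delta$ this keeps $N\ge r^\delta$.

There are $O(\log r)$ iterations. By a union bound, with probability $1-o(1)$ the conclusion of the $i$th holds at all times in $[ir^8,r^9]$, for every $i$. Evaluate at time $r^9$, and take $\delta$ small in terms of $\varepsilon$. ∎

### B.3 The growth rate

*Proof of Theorem 3.* Take $\kappa=1$ and $W=4Z+r^2$. By (3),
$$j^2e^{(x_j)_+^2/4}\le W\qquad\text{for all }j.$$
Proposition 1 gives $\pi_r(Z\ge vr^{2+\varepsilon})\le Cv^{-1/2}r^{-\varepsilon/3}$ for $v\ge1$. Hence $\log W\le(2+o(1))\log r$, both in probability and in expectation. Together with Proposition 2, this proves the two limits.

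Since $x_1$ is at least the latest message, $\mathbb E(x_1)_-\le1$. So $\mathbb Ex_1\ge(1-o(1))M$. The lower bound on $\lambda_r$ now follows from $\Lambda_\theta\ge\theta x_1-\log r-\theta^2/2$.

For the upper bound, use
$$x_j\le\frac M2+\frac{(x_j)_+^2}{2M}\le\frac M2+\frac{2\log W-4\log j}{M}.$$
When $\theta\ge M/2$ we have $\sum_jj^{-4\theta/M}\le2$. Therefore
$$\Lambda_\theta\le\theta\Big(\frac M2+\frac{2\log W}{M}\Big)+\log2-\log r-\frac{\theta^2}2.$$
Take expectations and use $\log r=M^2/8$. ∎

## Appendix C. Proof of Theorem 2

Take $\mu_1=0$ and $\mu_2=\theta$. We first show that topic 2 has a positive growth rate however the messages are mixed.

**Proposition 3.** *There is an absolute $\theta_0$ such that, if $\theta\ge\theta_0$ and $\log r\ge2\theta^2$, then $\mathbb E\Lambda_\theta>0$ under every balanced law.*

*Proof.* Constants are absolute and $\theta$ is large. Apply Lemma 2 with
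$$\psi(z)=\exp\big((\theta-z)_+^2/4-z\big),\qquad N\equiv r,\qquad\epsilon(s)=\min(s,1)/4.$$
For messages from topic 2, (2) gives $R\ge1$ when $\zeta\ge\theta$, and $R\ge e^{-(\theta-\zeta)s}$ when $\zeta<\theta$. Either way $q\le e^{-2s}p$. For topic 1 the ratio $R$ is larger. So the hypothesis holds for every mixture, and Lemma 3(c) gives $\mathbb E\mathsf G\le\mathbb E\mathsf L$.

*The loss.* Let $f^*(z)$ be the supremum of the message density on $[z-1,z+1]$. For $s\le1$ we have $q/s\le(\psi f^*)(\zeta+s)$. Since $e^z\psi(z)$ is nonincreasing, we also have $\int_0^hq\,ds\le\int_\zeta^b\psi\,d\nu$. The upper halves of the gaps are disjoint, so
$$\mathsf L\le8r^{-2}\int\psi f^*\le r^{-2}e^{\theta^2/2+C\theta}.$$

*The gain.* Write $T=T(2\theta)$, and suppose $T+1\le r/2$. Gaps $0,\dots,T$ cover $[2\theta,2\theta+1]$ and have $\rho\ge1/2$. We claim that a gap overlapping this interval in length $d>0$ contributes at least $e^{-2\theta^2-C\theta}d^3$ to $\mathsf G$.

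If $h\le1$, this follows by integrating over $[a,a+d/4]$. If $h>1$, put $\zeta'=\max(a+1,\theta+a/2)\le\zeta$. On $[a,a+\frac12]$ we have $s\ge\frac12$ and
$$p\ge\psi(a+\tfrac12)\,\nu[\zeta'-\tfrac12,\zeta'].$$
For $a\ge-2\theta$ we have $\zeta'\in[0,2\theta+2]$, so the right side is at least $e^{-2\theta^2-C\theta}$. For $a<-2\theta$ it is at least $\frac12e^{a^2/4}\varphi((|a|+1)/2)\ge c$. This proves the claim.

By convexity, $\mathsf G\ge e^{-2\theta^2-C\theta}(T+1)^{-2}$ whenever $T+1\le r/2$. In every configuration, gap $0$ also gives $\mathsf G\ge c(x_1)_-$. Thus
$$\mathbb E(T+1)^{-2}\le\delta_0,\qquad\mathbb E(x_1)_-\le\delta_0,\qquad\delta_0:=r^{-2}e^{5\theta^2/2+C\theta}\le e^{-\theta^2}.$$

Finally,
$$\Lambda_\theta\ge\log\frac{T+1}{2r}+\frac32\theta^2-2\theta^2\,\mathbf 1\{T=0\}-\theta(x_1)_-.$$
Jensen's inequality gives $\mathbb E\log(T+1)\ge-\frac12\log\delta_0$. Hence
$$\mathbb E\Lambda_\theta\ge\theta^2/4-C\theta-3\theta^2\delta_0>0.\qquad\blacksquare$$

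From here on, constants may depend on the model. We will twice use the elementary bound
$$\log\big(1+e^{-K+C(1+|x|)}\big)\le e^{-K/2}+C'(1+|x|)^2/K,\qquad K\ge1.\tag{8}$$
It follows by separating the cases $C(1+|x|)\le K/2$ and $C(1+|x|)>K/2$.

*Proof of Theorem 2.* Fix an agent and index time by its own updates, which occur with frequency $1/m$. Put $L_s=\log(w_2^{(s)}/w_1^{(s)})$ and $\Delta_s=L_{s+1}-L_s$. By (1),
$$|\Delta_s|\le C(1+|x^{(s+1)}|),\qquad\Delta_s\ge\Lambda_\theta(x^{(s+1)})-\log\big(1+e^{L_s+C(1+|x^{(s+1)}|)}\big).\tag{9}$$

For an integer $K\ge1$, let $\chi$ equal $1$ below $-2K$, equal $0$ above $-K$, and be linear in between. The function $G(L)=\int_L^\infty\chi$ is nonnegative and satisfies
$$G(L_{s+1})-G(L_s)\le-\chi(L_s)\Delta_s+\Delta_s^2/(2K).$$
By Lemma 3(a),
$$\limsup_t\frac1t\sum_{s<t}\chi(L_s)\Delta_s\le C/K.$$
Since $\chi$ is $1/K$-Lipschitz, summation by parts and Lemma 3(a) also show that, for $g$ of at most linear growth,
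$$\limsup_t\Big|\frac1t\sum_{s<t}\chi(L_s)\big[g(x^{(s+1)})-g(x^{(s)})\big]\Big|\le C_g/K.\tag{10}$$

Put $\Pi_{K,t}=t^{-1}\sum_{s<t}\chi(L_s)\,\delta_{(x^{(s)},\nu_s)}$. The last two bounds, with (8) and (9), give
$$\limsup_t\int\Lambda_\theta\,d\Pi_{K,t}\le C/K.$$
For bounded continuous $g$, (10) and the martingale strong law give
$$\limsup_t\Big|\int\mathcal Lg\,d\Pi_{K,t}\Big|\le C_g/K.$$
Almost surely these hold for all $K$ and all $g$ in a countable determining family.

Suppose that on such a path there is $\delta>0$ for which $\{s:L_s\le-2K\}$ has upper density greater than $\delta$ for every $K$. Choose $t_K$ increasing sufficiently fast, with $\Pi_{K,t_K}$ of mass at least $\delta$. These measures have bounded second moments. A subsequence therefore converges to a positive multiple of a balanced law with $\mathbb E\Lambda_\theta\le0$. This contradicts Proposition 3. Exchanging the two topics completes the proof of the first assertion.

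By this assertion and Lemma 3(a), almost surely some set $\{|L|\le K,\ |x|\le K\}$ is visited with positive lower frequency. Start in this set, and consider a reset with $H=\max(K,\theta)$ followed by messages in $[4H,4H+1]$. The reset changes $L$ by a bounded amount, and each later message raises $L$ by at least $\theta^2$. The mirror-image sequence lowers $L$.

So from this set, the silo changes within a bounded number of updates with conditional probability bounded below. The martingale strong law, applied along residue classes of that bounded length, gives the second assertion. ∎

## Appendix D. Proof of Theorem 1

Write $\Lambda_{\alpha\beta}(x)=\log\big(r^{-1}\sum_jf_\beta(x_j)/f_\alpha(x_j)\big)$. When all messages come from topic $\alpha$, its stationary mean is $\lambda_r(|\mu_\beta-\mu_\alpha|)$.

**Lemma 4.** *Almost surely, if an agent has $w_\alpha\to1$ and its message laws converge to $\nu$, then $\int\Lambda_{\alpha\beta}\,d\pi^\nu\le0$ for all $\beta\ne\alpha$.*

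*Proof.* By (1),
$$\log(w'_\beta/w_\beta)\ge\Lambda_{\alpha\beta}(x')-\log\big(1+(1-w_\alpha)e^{C(1+|x'|)}\big).$$
The last term has time average tending to zero, by (8) and Lemma 3(a). Since $w_\beta\le1$, the claim follows from Lemma 3(b). ∎

**Lemma 5.** *If $\lambda_r(|\mu_\beta-\mu_\alpha|)<0$ for all $\beta\ne\alpha$, then $\mathbb P(\mathcal C_\alpha)>0$.*

*Proof.* First consider one agent fed by independent messages from topic $\alpha$. Choose $\gamma>0$ so that all these growth rates are less than $-2\gamma$. By Lemma 3(b), from any initial RAG,
$$\Xi=\max_{\beta\ne\alpha}\sup_{t\ge0}\sum_{s=1}^t\big(\Lambda_{\alpha\beta}(x^{(s)})+2\gamma\big)<\infty\quad\text{almost surely}.$$
Equation (1) gives $w'_\beta\le w_\beta e^{\Lambda_{\alpha\beta}(x')}/w_\alpha$. So if
$$(1-w_\alpha^{(0)})e^\Xi\le1-e^{-\gamma},\tag{11}$$
then induction gives $1-w_\alpha^{(t)}\le(1-e^{-\gamma})e^{-\gamma t}$ for all $t$.

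We now arrange (11) at some later starting time. Let $I\ni\mu_\alpha$ be a bounded open interval on which $f_\alpha\ge(1+c)f_\beta$ for all $\beta\ne\alpha$. With positive probability the whole RAG enters $I$. Indeed, one message places a point in $I$. An outside neighbor of an inside point can then be drawn in by messages just beyond their midpoint, each of which multiplies their distance by at most $2/3$.

Once the RAG lies in $I$, a run of $L$ further messages in $I$ divides every ratio $w_\beta/w_\alpha$ by at least $(1+c)^L$. Follow this by a reset, with $H$ depending only on $I$. The reset multiplies these ratios by a bounded factor and leaves a RAG whose law does not depend on $L$. For large $L$, (11) then holds with positive probability.

Now consider the *forced* system, in which every message is drawn from topic $\alpha$. Indexed by their own updates, its agents are independent, and each is updated with frequency $1/m$. So with positive probability, $1-w_\alpha$ decays exponentially for every agent.

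In the original system, label each message by the component that generated it. On the event that all labels equal $\alpha$, the original law has density
$$\prod_{t\ge0}w_\alpha^{(t)}(\text{sender at time }t)$$
with respect to the forced law. This product is positive on the event just constructed. ∎

*Proof of Theorem 1.* With $y=M/\theta$,
$$\theta M-\log r-\theta^2/2=-\frac{\theta^2}{8}(y-y_-)(y-y_+),\qquad y_\pm=4\pm2\sqrt3.$$
Note that $\log r=y^2\theta^2/8$ and $c_*=y_-^2/8$.

Suppose $\log r\le(1-\varepsilon)c_*\theta_\alpha^2$. Every $\theta\ge\theta_\alpha$ has $y\le\sqrt{1-\varepsilon}\,y_-$. Theorem 3 then gives $\lambda_r(\theta)<0$ for $r\ge r_0(\varepsilon)$. For the finitely many smaller $r$, we have $\lambda_r(\theta)\le\theta\,\mathbb Ex_1-\theta^2/2<0$ once $\theta$ is large. Lemma 5 proves part i.

Suppose $\log r\ge(1+\varepsilon)c_*\theta^2$, where $\theta=\theta_\alpha$ is large. If $\log r\le2\theta^2$, then $\sqrt{1+\varepsilon}\,y_-\le y\le4<y_+$, and Theorem 3 gives $\lambda_r(\theta)>0$. If $\log r>2\theta^2$, Proposition 3 gives the same conclusion. On $\mathcal C_\alpha$, all message laws converge to topic $\alpha$. Lemma 4 therefore proves part ii.

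Finally, suppose that senders are uniform and the system freezes. Then all agents have the same limiting message law $\nu$. By part ii, almost surely two of them converge to different vertices $\alpha$ and $\beta$. Lemma 4 gives
$$\int(\Lambda_{\alpha\beta}+\Lambda_{\beta\alpha})\,d\pi^\nu\le0.$$
By the Cauchy–Schwarz inequality, the integrand is positive unless all RAG points coincide. Since $r\ge2$ and messages have densities, they coincide with probability zero under $\pi^\nu$. Hence freezing has probability zero. ∎
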